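# Universal Negative Curvature of the Fisher Metric in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) turns the set of functions realized by a deep neural network into a Riemannian manifold. Most eigenvalues of the FIM of a wide random network are close to zero, and this has been read as flatness of the manifold. Eigenvalues, however, depend on the coordinates. The present study evaluates the Riemann curvature, which does not, and proves that it is negative along such directions.

The result holds for every fixed depth and every non-affine analytic activation with bounded derivatives. All planes in a random subspace of centered weight perturbations have asymptotically the same sectional curvature. For the population FIM, this curvature lies between two negative constants given by explicit mean field recurrences. The curvature vanishes when the sample size is at most the dimension of the model, and it is negative beyond a constant multiple of that dimension. For erf networks, it sets in exactly at the dimension. For one hidden layer with an odd increasing activation, we also prove that the scalar curvature is negative and grows as the fifth power of the width.

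## 1 Introduction

Networks with random weights and large widths have been a productive source of laws that hold across depths and activation functions [1–3]. Karakida, Akaho and Amari [1] brought this approach to information geometry, with the aim of finding the geometric structure shared by the parameter spaces of deep networks. They showed that at width $M$ the mean eigenvalue of the FIM is of order $1/M$ and the largest is of order $M$. They concluded that the space is locally flat in most dimensions and strongly distorted in a few.

The spectrum cannot settle this geometric question, because a linear change of coordinates turns any nondegenerate FIM into the identity at a given point. The basic local invariant of a Riemannian metric is its curvature. It decides whether nearby geodesics approach or separate, and whether some parameterization reduces the natural gradient [4] to the ordinary gradient. It is also much harder to evaluate. Its formula contains the inverse of the FIM, and it is a difference of two terms of the same order. As far as we know, even its sign has been unknown for deep nonlinear networks.

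This study determines the sign and the order of the curvature along random directions.

### 1.1 Main results

Our main result (Theorem 1) concerns directions in which the weights are perturbed at random and the biases compensate for the mean activity. The Rayleigh quotient of the FIM in such a direction is of order $1/M$, so it is flat in the sense of [1]. We prove that *these directions carry negative sectional curvature of order one*, once the sample size exceeds a constant multiple of the number of parameters. On a random subspace of fixed dimension, the curvature tensor is asymptotically that of a hyperbolic space.

In contrast, the constant function, which underlies the huge eigenvalue in [1], spans an exactly flat direction (Proposition 2). The invariant picture is thus the reverse of the spectral one.

For erf networks, we locate the onset of curvature exactly and find its exact limit for planes within one layer of a network without biases (Theorem 3). For shallow networks, we evaluate the scalar curvature (Theorem 4). We then derive consequences for reparameterization and for large depth (Corollaries 5 and 6). No result uses the gradient independence assumption of [1, 3].

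### 1.2 Related works

The curvature of statistical models goes back to Efron [5], and to Bates and Watts [6] for nonlinear regression. Transtrum et al. [7] examined it in models with widely spread Fisher spectra. Recent work treats the sectional curvature of Gaussian models and mixtures [8]. For neural networks, previous studies have described the singularities of the manifold [9] and the spectrum of the FIM [1, 10, 11]. The curvature computed by Poole et al. [2] concerns curves of inputs, with the parameters fixed.

The closest results concern the Hessian of the network output. Its operator norm vanishes at large width in the neural tangent parameterization [12]. Jacot et al. [13] obtained recurrences for its trace and Frobenius norm, and our Section A.2 is a computation of that kind. Curvature depends on the part of the Hessian that is *normal* to the manifold, which these works do not evaluate.

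We control the normal part without inverting the FIM, and we use several known ideas to do so. The first is that a space of dimension $O(M^2)$ cannot capture generic functions of degree three [14]. The second is the Gaussian form of Bochner's identity. The third is the reading of squared Hermite coefficients as a probability distribution [15, 16]. The forward large-width limit is standard [17].

## 2 Preliminaries

### 2.1 Fisher metric and its curvature

Let $f_\theta(x)$ be a scalar output with $P$ parameters, observed under unit Gaussian noise. For $T$ input samples, put
$$\langle U,U'\rangle=\frac1T\sum_{t=1}^T U(x(t))\,U'(x(t)),\qquad F_{ab}=\langle\partial_af,\partial_bf\rangle .$$
We allow $T=\infty$, in which case the average is the expectation $\mathrm E_x$ over the input. We write $\|\cdot\|$ for the norm of this inner product and $|\cdot|$ for the Euclidean or Frobenius norm.

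**The manifold.** Where the rank of $F$ is locally constant, the functions $f_\theta$ locally form a submanifold of the function space. The induced metric is the Fisher metric. Let $\Pi$ be the orthogonal projection onto the tangent space $\operatorname{span}\{\partial_af\}$, which includes the derivatives in *all* parameters, and let $\Pi^\perp=I-\Pi$.

**The curvature.** By the Gauss equation, the plane spanned by parameter directions $X,Y$ has sectional curvature
$$K(X,Y)=\frac{\langle\Pi^\perp\partial_X^2f,\ \Pi^\perp\partial_Y^2f\rangle-\|\Pi^\perp\partial_X\partial_Yf\|^2}{\|\partial_Xf\|^2\|\partial_Yf\|^2-\langle\partial_Xf,\partial_Yf\rangle^2}.\tag{1}$$
The scalar curvature $\mathrm{Scal}$ is the sum of the numerator over all ordered pairs from a Fisher-orthonormal basis.

### 2.2 Network architecture

For a fixed $L\ge2$, let
$$h^0=x,\qquad u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad f=u^L .$$
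The widths are $M_l=\alpha_lM$ for $l<L$, with fixed $\alpha_l>0$, and $M_L=1$. Thus $P=O(M^2)$.

We assume that $\phi$ is real-analytic and not affine, and that each derivative $\phi^{(k)}$ with $k\ge1$ is bounded. Examples are tanh, erf, the logistic function, softplus, GELU and SiLU. Such a $\phi$ is not a polynomial, and $\theta\mapsto f_\theta$ is smooth also for $T=\infty$.

Let $P_0\le P$ be the dimension of the model, that is, the maximum over $\theta$ of the dimension of $\operatorname{span}\{\partial_af_\theta\}$ as a space of functions on $\mathbb R^{M_0}$. Put
$$\gamma=\min(1,P_0/T).$$

### 2.3 Random connectivity and random directions

The inputs, weights and biases are independent, with
$$x(t)\sim\mathcal N(0,I),\qquad W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b_i^l\sim\mathcal N(0,\sigma_b^2),\qquad \sigma_w>0 .$$
We treat two cases.

- **Case (a):** $\sigma_b>0$, as in [1].
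- **Case (b):** $\sigma_b=0$, the hidden layers have no bias parameters, and $\phi$ is odd and increasing.

The output bias is a parameter in both cases. The minors of the Jacobian are analytic in the parameters and inputs, and they do not depend on $b^L$. Hence $F$ almost surely has its maximal rank $\min(T,P_0)$. This rank is locally constant, so (1) applies.

For any quantity depending on the input, a bar denotes its mean and a hat its fluctuation. For example, $\bar h^l=\mathrm E_xh^l$ and $\hat h^l=h^l-\bar h^l$.

Fix numbers $\lambda_1,\dots,\lambda_L\ge0$, with $\lambda_l>0$ for some $l<L$. A *random direction* $X$ perturbs $(W^l,b^l)$ by
$$\big(X^l,\ -X^l\bar h^{l-1}\big),\qquad X^l=\sqrt{\lambda_l}\times(\text{an independent copy of }W^l).\tag{2}$$
These are random weight perturbations in centered coordinates. When all $\lambda_l$ are positive, they range over a subspace of codimension $O(M)$. In case (b) we have $\bar h^l=0$, so there is no compensation.

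Our results also cover Bayesian-trained networks. If a random teacher generates the labels and $\theta$ is drawn from the posterior, then $\theta$ and the inputs have the joint law above.

### 2.4 Mean field variables

Let $I_\phi[a,b]=\mathrm E\,\phi(z)\phi(z')$ for centered Gaussians $z,z'$ with variance $a$ and covariance $b$. The usual macroscopic variables [1, 2] are $q^1=\sigma_w^2+\sigma_b^2$, $q^1_{st}=\sigma_b^2$ and
$$q^{l+1}=\sigma_w^2I_\phi[q^l,q^l]+\sigma_b^2,\qquad q_{st}^{l+1}=\sigma_w^2I_\phi[q^l,q^l_{st}]+\sigma_b^2 .$$
The difference $v_l=q^l-q^l_{st}>0$ is the limiting variance of a pre-activation over the input. For $1\le l<L$, define
$$m_l=\frac{\sigma_w^2v_l}{v_{l+1}}I_{\phi'}[q^l,q^l],\qquad p_l=\frac{\sigma_w^2v_l}{v_{l+1}}I_{\phi'}[q^l,q^l_{st}],$$
$$s_l=\frac{\sigma_w^2v_l^2}{v_{l+1}}I_{\phi''}[q^l,q^l],\qquad r_l=\frac{\sigma_w^2v_l^2}{v_{l+1}}I_{\phi''}[q^l,q^l_{st}].$$
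They satisfy $0<p_l<1<m_l$ (Section A.1).

Starting from $A_1=B_1=\lambda_1$, $C_1=\lambda_1^2$ and $S_1=D_1=0$, we iterate
$$\begin{aligned}
A_{l+1}&=\lambda_{l+1}+m_lA_l,\\
B_{l+1}&=\lambda_{l+1}+p_lB_l,\\
C_{l+1}&=\lambda_{l+1}^2+2\lambda_{l+1}p_lB_l+m_lC_l,\\
S_{l+1}&=m_lS_l+s_lA_l^2+2\lambda_{l+1}m_lA_l,\\
D_{l+1}&=p_lD_l+\frac{(m_l-p_l)^2}{1-p_l}A_l^2-(m_l-p_l)C_l-r_lB_l^2 .
\end{aligned}\tag{3}$$
The curvature is governed by two constants that do not depend on the widths:
$$\kappa_-=\frac{D_L}{v_LA_L^2},\qquad \kappa_+=\frac{S_L}{v_LA_L^2}.\tag{4}$$

## 3 Fundamental curvature statistics

Throughout, $M\to\infty$, and either $T=\infty$ or $T=T(M)\to\infty$. The symbol $o(1)$ denotes convergence to zero in probability.

### 3.1 Sectional curvature

**Theorem 1.** *We have $0<\kappa_-\le\kappa_+<\infty$. There is a random variable $K_*$, depending only on $\theta$ and the input samples, with the following properties.*

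*(i) Let $X_1,\dots,X_n$ be independent random directions, with $n\ge2$ fixed. Then $\sup|K-K_*|=o(1)$, where the supremum is over all planes in their span.*

*(ii) The common curvature satisfies*
$$-\kappa_+-o(1)\ \le\ K_*\ \le\ -\kappa_-+\gamma\kappa_++o(1).$$

The proof is given in Supplementary Materials A.1–A.6.

For the population FIM, the curvature is therefore confined asymptotically to $[-\kappa_+,-\kappa_-]$. For the empirical FIM, it is negative and bounded away from zero whenever $T\ge cP$ with a fixed $c>\kappa_+/\kappa_-$.

A single unit suggests the sign. If its activation is the normalized Hermite polynomial of degree $k$ and its weight vector has norm one, then its multiples form a cone over a sphere of radius $\sqrt k$. The cone is flat for $k=1$ and negatively curved for $k>1$. In a deep network the units are correlated, and both terms in the numerator of (1) can be of order one. The recurrence for $D_l$ shows that every layer contributes with the same sign to our bound on their difference.

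### 3.2 Onset of curvature

**Proposition 2.** *Almost surely, the curvature vanishes if $T\le P_0$. For every $T$, it vanishes on each tangent plane that contains the constant function.*

In the first situation $\Pi^\perp=0$. In the second we may take $X=\partial/\partial b^L$, for which $\partial_X^2f=\partial_X\partial_Yf=0$. Note that the top eigenvector of the dual FIM in [1] is asymptotically the constant function.

For erf networks, nothing lies between the regimes of Proposition 2 and Theorem 1.

**Theorem 3.** *Let $\phi=\mathrm{erf}$, with any depth. Then*
$$K_*\le-(1-\gamma)\kappa_-+o(1).$$
*In case (b), if exactly one $\lambda_l$ is positive, then*
$$K_*=-\Big(1-\frac{P_0}{T}\Big)_+\kappa_++o(1).$$

The proof is given in Supplementary Material A.7. For example, with one hidden layer, $\lambda_2=0$ and $T=\infty$, the curvature in case (b) converges to $-\pi/\sqrt{1+4\sigma_w^2}$ (Supplementary Material B).

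### 3.3 Scalar curvature

The curvature of each plane is an invariant, but the law (2) of the planes refers to the weights. For shallow networks we can also evaluate the average that the Fisher metric itself defines.

**Theorem 4.** *Consider case (b) with $L=2$ and $T=\infty$, and write $a_i=W^2_{1i}$. There are constants $c,c'>0$ such that, with probability tending to one,*
$$cM^2\sum_ia_i^{-2}\ \le\ -\mathrm{Scal}\ \le\ c'M^2\sum_ia_i^{-2}.$$

The proof is given in Supplementary Material A.8. By the stability of the Lévy distribution, $\sum_ia_i^{-2}$ has the law of $M_1^3/(\sigma_w^2z^2)$ with $z\sim\mathcal N(0,1)$. The scalar curvature is thus of order $-M^5$. It is dominated by the units with the smallest output weights, which lie closest to the singularities studied in [9].

## 4 Connections to learning strategies

### 4.1 Reparameterization and natural gradient

Whitening methods seek coordinates in which the FIM is close to the identity. When the curvature is nonzero, no coordinates make the FIM constant on a neighborhood. The obstruction to linearizing the model also has a size that does not decrease with the width.

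**Corollary 5.** *Suppose that $\gamma\to0$, and fix $\varepsilon>0$. With probability tending to one, every smooth surface $\theta(s,t)$ through $\theta$ whose initial velocities are the random directions $X,Y$ satisfies*
$$\|\partial_s\partial_tf\|\ \ge\ (\sqrt{\kappa_-}-\varepsilon)\,\|\partial_sf\|\,\|\partial_tf\|\qquad\text{at }s=t=0 .$$

Consequently, no change of coordinates and no geodesic correction of an update [7] removes this second-order term. This is consistent with the linearity of wide networks [12]. That property concerns displacements of bounded norm in the neural tangent parameterization, whereas the directions (2) have norm of order $M$ there.

### 4.2 Large depth

In the chaotic phase, the mean eigenvalue of the FIM grows exponentially with the depth [1, 3]. The curvature stays of order one.

**Corollary 6.** *Let all $\lambda_l=1$. Suppose that $(q^l,q_{st}^l)$ converges as $l\to\infty$ and that $v_l\to v>0$. Let $m,p,s$ be the limits of $m_l,p_l,s_l$. Then*
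$$\lim_{L\to\infty}\kappa_-=\frac1v\left(1+\frac{p(m-1)^2}{(1-p)(m^2-p)}\right),\qquad\lim_{L\to\infty}\kappa_+=\frac1v\cdot\frac{s}{m(m-1)} .$$

Here $m$ and $p$ are the slopes $\chi_1$ and $\chi_{c^*}$ of the correlation map in [2, 3]. When $\gamma\to0$ and the depth is taken large after the width, the radius of curvature $|K_*|^{-1/2}$ is therefore comparable to the standard deviation $\sqrt v$ of the output, and is at most that large. Both corollaries are proved in Supplementary Material A.7.

## 5 Conclusion and discussion

We have shown that the Fisher metric of a wide random network is negatively curved along random centered directions once the samples sufficiently outnumber the parameters. The sign is the same for all depths and all activations in our class, and the size is bounded on both sides by mean field recurrences.

Several questions remain open. For a general activation, we have bounded $K_*$ but have not identified its limit, and we have located the onset only up to a constant factor. Our theorems concern random planes and do not exclude special planes of positive curvature. The scalar curvature of deep networks appears to require control of the smallest eigenvalues of the FIM. ReLU networks need a different argument, because their second derivatives are not square-integrable.

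---

# Supplementary Materials

## A Proofs

Products of vectors written without a dot or transpose are coordinatewise. The symbol $\mathrm E_{X,Y}$ averages over the directions, with $\theta$ and the inputs fixed.

The proof of Theorem 1 proceeds as follows. We first replace both terms of (1) by their averages over the directions. We bound the first term from above by subtracting explicit tangent vectors. We bound the second from below by finding a component that no space of dimension $O(M^2)$ can capture. The difference of the two bounds obeys the recurrence for $D_l$.

### A.1 Basic lemmas

**Hermite coefficients.** Let $\bar u\sim\mathcal N(0,q_{st}^l)$, and let $c_k(\bar u)$ be the coefficients of $z\mapsto\phi(\bar u+\sqrt{v_l}z)$ in the orthonormal Hermite basis. Mehler's formula gives
$$I_\phi[q^l,q^l_{st}+tv_l]=\sum_{k\ge0}t^k\,\mathrm Ec_k^2\qquad(0\le t\le1).$$
Hence $\beta_k=\sigma_w^2\mathrm Ec_k^2/v_{l+1}$, for $k\ge1$, is a probability distribution. Since $\partial_bI_\phi[a,b]=I_{\phi'}[a,b]$,
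$$p_l=\beta_1,\qquad r_l=2\beta_2,\qquad m_l=\sum_kk\beta_k .$$
As $\phi$ is not a polynomial, $\beta_k>0$ for some $k\ge3$. Therefore
$$p_l<1<m_l,\qquad r_l\le2(1-p_l),\qquad k_l:=\frac{m_l-p_l}{1-p_l}>2.\tag{A.1}$$
We also have $p_l>0$. In case (a), the Gaussian smoothing of $\phi'$ is a nonzero continuous function and $\bar u$ has positive variance. In case (b), $\phi$ is increasing.

**Forward limit.** Take finitely many independent copies of each $W^l$, including $W^l$ itself, and finitely many independent standard Gaussian vectors $\xi$ in each layer. We define two kinds of random vectors, each depending on finitely many inputs.

- The *fields* of layer $0$ are the inputs.
- A *pre-field* of layer $l$ is a fixed linear combination of $b^l$, the vectors $\xi$, and vectors $Gy$. Here $G$ is a copy of $W^l$ and $y$ is a field of layer $l-1$.
- A *field* of layer $1\le l<L$ is a fixed coordinatewise polynomial in pre-fields and vectors $\phi^{(k)}(u^l(x))$, possibly averaged over some of its inputs.

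A pre-field of layer $L$ is called an *output*.

**Lemma A1.** *Let all inputs be independent and standard Gaussian.*

*(i) Any fixed coordinate of finitely many pre-fields of one layer converges, jointly in law and with all moments, to a centered Gaussian vector. The limiting covariance of $Gy$ and $G'y'$ is $\sigma_w^2\,\mathrm E[yy']\,1_{G=G'}$, where $\mathrm E[yy']$ is evaluated in the Gaussian limit of the preceding layer.*

*(ii) Let $U,U'$ be outputs depending on one input. Suppose that their limiting values at two independent inputs are uncorrelated. Then $\langle U,U'\rangle$ converges in $L^2$ to the limiting covariance of $U(x)$ and $U'(x)$.*

*(iii) Let $U,U'$ be outputs that are both odd in a direction $X$, or both odd in a vector $\xi$. Then the conditional expectation of $UU'$, given $\theta$ and the inputs, converges in every $L^p$ to their limiting covariance.*

*Proof.* (i) We show by induction that, in addition, $y\cdot y'/M_l\to\mathrm E[yy']$ in every $L^p$ for fields of layer $l$. This is clear for $l=0$.

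Condition on the inputs and the lower layers. The coordinates of the pre-fields of layer $l$ are then i.i.d. Gaussian, with covariances given by the inner products of layer $l-1$. This gives the Gaussian limit and uniform bounds on all moments.

The summands of $y\cdot y'/M_l$ are conditionally i.i.d., so its conditional variance has mean $O(1/M)$. Its conditional mean is an average, over the auxiliary inputs, of a continuous and polynomially bounded function of the inner products of layer $l-1$. It therefore converges to the stated constant. The moment bounds extend the convergence to every $L^p$.

(ii) By (i), $\mathrm E[U(x)U'(x)U(x')U'(x')]$ tends to the square of the limiting covariance. For finite $T$, coinciding samples contribute $O(1/T)$ to the second moment of $\langle U,U'\rangle$.

(iii) The second moment of the conditional expectation is $\mathrm E[UU'\tilde U\tilde U']$, where the tildes use independent copies of the directions and of $\xi$. By oddness, the two pairs are uncorrelated, hence independent in the limit. This gives convergence in $L^2$, and the moment bounds give the rest. ∎

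In this limit $u^l(x)=\bar u^l+\hat u^l(x)$, with variances $q^l_{st}$ and $v_l$. Since $\hat u^l(x)=W^l\hat h^{l-1}(x)$ has mean zero over $x$, it is independent of all pre-fields that do not involve $x$. Averaging $\phi^{(k)}(u^l(x))$ over $x$ thus becomes conditional expectation given $\bar u^l$.

For $j\le n$, put $\mu_{j,n}=m_j\cdots m_{n-1}$ and $\pi_{j,n}=p_j\cdots p_{n-1}$, with empty products equal to $1$. Let $\delta^l=\partial f/\partial u^l$.

**Lemma A2.** *Let $U(x)=c\cdot\hat h^{l-1}(x)$ be an output, where the random vector $c$ does not depend on $x$. Then $\mathrm E\|\Pi^\perp U\|^2\to0$.*

*Proof.* The quantity $\delta^l(x)\cdot\xi$ is an output, obtained by propagating $\xi$ forward from layer $l$. At two independent inputs, its limiting covariance is $\tilde q=v_L\pi_{l,L}/v_l>0$. By Lemma A1(iii), $\delta^l(x)\cdot\delta^l(x')\to\tilde q$ in every $L^p$. Averaging over $x'$ gives $\delta^l(x)\cdot\bar\delta^l\to\tilde q$.

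Perturb $(W^l,b^l)$ by $(\bar\delta^lc^\top,\,-\bar\delta^l\,c\cdot\bar h^{l-1})/\tilde q$. The derivative of $f$ is the tangent vector $(\delta^l(x)\cdot\bar\delta^l/\tilde q)\,U(x)$. Its difference from $U$ tends to zero in mean square, by Hölder's inequality. ∎

### A.2 Derivatives along random directions

Let $e_X^l=X^l\hat h^{l-1}$. The first derivatives satisfy
$$\dot u^l_X=e^l_X+W^l\big(\phi'(u^{l-1})\dot u_X^{l-1}\big),\qquad \dot u_X^1=e_X^1 .$$
Their limiting variance is $v_lA_l$, and their values at independent inputs are uncorrelated. Hence
$$\|\partial_Xf\|^2\to v_LA_L,\qquad\langle\partial_Xf,\partial_Yf\rangle\to0.\tag{A.2}$$

Let $g^j=\partial f/\partial h^j$, $J^{jl}=\partial u^j/\partial u^l$ and $N^{lk}=\partial h^{l-1}/\partial u^k$. Put
$$H^{lk}=\sum_{j=\max(l,k)}^{L-1}(J^{jl})^\top\operatorname{diag}\big(g^j\phi''(u^j)\big)J^{jk}.$$
By the chain rule, $\Xi:=\partial_X\partial_Yf$ is
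$$\Xi=\sum_{l,k<L}(e_X^l)^\top H^{lk}e_Y^k+\sum_{k<l}\Big[(\delta^l)^\top X^lN^{lk}e_Y^k+(\delta^l)^\top Y^lN^{lk}e_X^k\Big].\tag{A.3}$$
Let $\zeta$ be the same expression with $H,\delta,N$ replaced by $\hat H,\hat\delta,\hat N$.

To compute covariances, we allow $H$, $\delta$ and $N$ to be evaluated at inputs other than the one in the factors $e$. We call these inputs the *hosts*. Each resulting expression is an output. The first sum injects $\phi''(u^j)\dot u_X^j\dot u_Y^j$ into each layer $j$ and propagates it forward. The second does the same with $X^l(\phi'\dot u^{l-1}_Y)$ and $Y^l(\phi'\dot u^{l-1}_X)$.

Pre-fields with different parities under $X\to-X$ and $Y\to-Y$ are independent in the limit. So the $u$'s, the $\dot u_X$'s, the $\dot u_Y$'s and the propagated second-order pre-fields form four independent families. Different injections are therefore uncorrelated, either by this independence or because they enter through different matrices.

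When a pre-field is propagated through layer $j$, its covariance in units of $v$ is multiplied by $m_j$ if the two hosts coincide, and by $p_j$ otherwise. For two expressions whose factors $e$ use the same input, the limiting covariances divided by $v_L$ are thus as follows.

- The first sum gives $\sum_j\mu_{j+1,L}s_jA_j^2$ if the hosts coincide, and $\sum_j\pi_{j+1,L}r_jB_j^2$ otherwise.
- Each of the two terms of the second sum, summed over $k$ for fixed $l$, gives $\lambda_l$ times two factors. The first is $\mu_{l,L}$ or $\pi_{l,L}$, according as the hosts of $\delta$ coincide or not. The second is $A_l-\lambda_l$ or $B_l-\lambda_l$, according as the hosts of $N$ coincide or not.

If the factors $e$ use independent inputs, all covariances vanish.

Centering a factor replaces its contribution by the value for coinciding hosts minus the value for different hosts. A centered factor paired with an averaged one contributes zero. In particular, $\zeta$ is uncorrelated in the limit with every term containing $\bar H$, $\bar\delta$ or $\bar N$. Lemma A1(ii) now gives, in $L^2$,
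$$\|\Xi\|^2\to v_LS_L,\qquad\|\zeta\|^2\to v_LZ_L,\qquad\langle\zeta,\Xi-\zeta\rangle\to0,\tag{A.4}$$
where
$$Z_n=\sum_{j<n}\big(\mu_{j+1,n}s_jA_j^2-\pi_{j+1,n}r_jB_j^2\big)+2\sum_{j\le n}\lambda_j(\mu_{j,n}-\pi_{j,n})(A_j-B_j).\tag{A.5}$$
It follows from (A.4) that $0\le Z_L\le S_L$.

### A.3 Averaging over the directions

Let $\Delta=\mathrm E_X\partial_X^2f$, and define
$$K_*=\frac{\|\Pi^\perp\Delta\|^2-\mathrm E_{X,Y}\|\Pi^\perp\Xi\|^2}{(v_LA_L)^2}.\tag{A.6}$$

**First term of (1).** Let $\mathcal C=\mathrm E_{X,Y}\,\Xi\otimes\Xi$. If $\Xi'$ is built from independent directions, then $\mathrm E\|\mathcal C\|_{\rm HS}^2=\mathrm E\langle\Xi,\Xi'\rangle^2\to0$ by Lemma A1(ii). Since $X$ is Gaussian given $\theta$, the conditional covariance operator of $\partial_X^2f$ is $2\mathcal C$. Hence $\langle\Pi^\perp\partial_X^2f,\Pi^\perp\partial_Y^2f\rangle$ has conditional mean $\|\Pi^\perp\Delta\|^2$ and conditional variance at most
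$$4\|\mathcal C\|_{\rm HS}\|\Delta\|^2+4\|\mathcal C\|_{\rm HS}^2=o(1).$$

**Second term of (1).** A quadratic form $z^\top Qz$ of a standard Gaussian vector has variance $2|Q|^2$. Moreover, $|Q|\le|Q'|$ when $0\preceq Q\preceq Q'$. Apply this comparison to $\|\Pi^\perp\Xi\|^2\le\|\Xi\|^2$, first as forms in $Y$ and then, after averaging over $Y$, as forms in $X$. The law of total variance and (A.4) give
$$\operatorname{Var}_{X,Y}\|\Pi^\perp\Xi\|^2\le\operatorname{Var}_{X,Y}\|\Xi\|^2=o(1).$$

Thus the numerator of (1) is $(v_LA_L)^2K_*+o(1)$. By (A.2), its denominator is $(v_LA_L)^2+o(1)$.

**All planes in a subspace.** For each fixed orthonormal pair $a,a'\in\mathbb R^n$, the directions $\sum_ia_iX_i$ and $\sum_ia_i'X_i$ have the law of $(X,Y)$. As functions of $(a,a')$, the numerator and the denominator belong to a fixed finite-dimensional space of polynomial functions on the compact set of orthonormal pairs. On such a space, the supremum norm is controlled by the values at finitely many points. The convergence is therefore uniform, which proves Theorem 1(i).

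### A.4 The mean second derivative

**Step 1: subtracting the radial derivative.** Let $V$ be the direction $(\lambda_lW^l,-\lambda_lW^l\bar h^{l-1})_l$, and put $o^l=\partial_Vu^l-\mathrm E_X\partial_X^2u^l$. Then $\Pi^\perp o^L=-\Pi^\perp\Delta$. Since $X^{l+1}$ is centered and independent of $\dot u^l_X$, we have $o^1=\lambda_1\hat u^1$ and
$$o^{l+1}=W^{l+1}\big(\lambda_{l+1}\hat h^l+\phi'(u^l)o^l-\phi''(u^l)\,\mathrm E_X(\dot u_X^l)^2\big).$$

Each coordinate of $\mathrm E_X(\dot u_X^l)^2$ tends to $v_lA_l$ in $L^2$, because $\dot u_X^l$ and $\dot u^l_Y$ are independent in the limit. Accordingly, define pre-fields by $\omega^1=\lambda_1\hat u^1$ and
$$\omega^{l+1}=W^{l+1}(\lambda_{l+1}\hat h^l+\eta^l),\qquad\eta^l=\phi'(u^l)\omega^l-v_lA_l\,\phi''(u^l).\tag{A.7}$$
The matrix $W^{l+1}$ is independent of the vectors it multiplies, and $\phi',\phi''$ are bounded. Induction gives $\mathrm E|o^l-\omega^l|^2/M_l\to0$. Therefore
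$$\|\Pi^\perp\Delta\|=\|\Pi^\perp\omega^L\|+o(1).\tag{A.8}$$

**Step 2: the limit of $\omega^l$.** Let $(\hat u,\omega)$ be centered Gaussian with covariance $\Theta$. For smooth functions $\psi,\chi$ with polynomially bounded derivatives, Gaussian integration by parts gives
$$\begin{aligned}
\mathrm E\big[(\omega\psi(\hat u)-\Theta\psi'(\hat u))\,\chi(\hat u)\big]&=\Theta\,\mathrm E[\psi\chi'],\\
\mathrm E\big[(\omega\psi(\hat u)-\Theta\psi'(\hat u))^2\big]&=\operatorname{Var}(\omega)\,\mathrm E\psi^2+\Theta^2\,\mathrm E\psi'^2 .
\end{aligned}\tag{A.9}$$

We claim that, in the limit, $\omega^l(x)$ is independent of all pre-fields not involving $x$, and that
$$\operatorname{Cov}(\omega^l,\hat u^l)=v_lA_l,\qquad\operatorname{Var}\omega^l=v_l\Omega_l,$$
where $\Omega_1=\lambda_1^2$ and
$$\Omega_{l+1}=\lambda_{l+1}^2+2\lambda_{l+1}m_lA_l+m_l\Omega_l+s_lA_l^2.\tag{A.10}$$

The claim is clear for $l=1$. Given it for $l$, apply (A.9) conditionally on $\bar u^l$, with $\psi=\phi'(\bar u^l+\cdot)$. Taking $\chi=1$ shows that $\eta^l$ has conditional mean zero, so it is orthogonal to every field not involving $x$. Taking $\chi=\hat h^l$, and then using the second identity, gives
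$$\sigma_w^2\mathrm E[\eta^l\hat h^l]=v_{l+1}m_lA_l,\qquad\sigma_w^2\mathrm E[(\eta^l)^2]=v_{l+1}(m_l\Omega_l+s_lA_l^2).$$
Together with $\sigma_w^2\mathrm E(\hat h^l)^2=v_{l+1}$, these prove the claim for $l+1$.

**Step 3: subtracting linear functions of the activities.** Put $d^l=\mathrm E_x\phi'(u^l)$ and $n^l=\hat h^l-d^l\hat u^l$. Define $\rho^1=0$ and
$$\rho^{l+1}=W^{l+1}\big(d^l\rho^l+(\eta^l-d^l\omega^l)-k_lA_l\,n^l\big).$$
The difference $z^l=\omega^l-\rho^l$ satisfies
$$z^1=\lambda_1\hat u^1,\qquad z^{l+1}=W^{l+1}\big(\lambda_{l+1}\hat h^l+d^lz^l+k_lA_ln^l\big).$$
So $z^L$ is a finite sum of outputs of the form treated in Lemma A2, and $\|\Pi^\perp z^L\|=o(1)$.

We now compute the limiting variance $v_lR_l$ of $\rho^l$. Inductively, all three summands defining $\rho^{l+1}$ have conditional mean zero given $\bar u^l$. Hence $\rho^{l+1}(x)$ is independent of the pre-fields not involving $x$.

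Let $\psi=\phi'(u^l)-d^l$, which also has conditional mean zero. Then
$$\eta^l-d^l\omega^l=\omega^l\psi-v_lA_l\psi',\qquad \partial n^l/\partial\hat u^l=\psi .$$
By integration by parts, the covariance of $d^l\rho^l$ with either of the other two summands is a multiple of $\mathrm E[d^l\psi]=0$. The remaining second moments follow from (A.9) and the definitions. After multiplication by $\sigma_w^2/v_{l+1}$, they are:

| Quantity | Value |
|---|---|
| $\mathrm E(d^l\rho^l)^2$ | $p_lR_l$ |
| $\mathrm E(\eta^l-d^l\omega^l)^2$ | $(m_l-p_l)\Omega_l+s_lA_l^2$ |
| $\mathrm E[(\eta^l-d^l\omega^l)n^l]$ | $(m_l-p_l)A_l$ |
| $\mathrm E(n^l)^2$ | $1-p_l$ |

With $k_l$ as in (A.1), we obtain $R_1=0$ and
$$R_{l+1}=p_lR_l+(m_l-p_l)\Omega_l+s_lA_l^2-\frac{(m_l-p_l)^2}{1-p_l}A_l^2.\tag{A.11}$$
Lemma A1(ii) gives $\|\rho^L\|^2\to v_LR_L$. In particular $R_L\ge0$, and (A.8) yields
$$\|\Pi^\perp\Delta\|^2\le v_LR_L+o(1).\tag{A.12}$$

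### A.5 The mixed second derivative

Write $U\prec a$ if $(\mathrm E|U|^p)^{1/p}=O(M^\varepsilon a)$ for all $p\ge1$ and $\varepsilon>0$. We call $\hat h^l/\sqrt M$, $\delta^l$, $N^{lk}/\sqrt M$ and $H^{lk}$ the *normalized factors*. Matrices are given the Frobenius inner product.

**Lemma A3.** *Each normalized factor $y$ satisfies $|y(x)|\prec1$, and $\hat y(x)\cdot\hat y(x')\prec M^{-1/2}$ for independent inputs.*

*Proof.* The operator norms of the weights, and hence of $J^{jl}$ and $N^{lk}$, are $\prec1$. Each coordinate of $g^j$ is the product of $W^L$ with an independent vector of norm $\prec1$. So $\max_i|g_i^j|\prec M^{-1/2}$. These facts give $|y|\prec1$.

Let $\partial$ denote the derivative along a unit vector in the input space. The following bounds hold for the supremum over that vector.

First, $|\partial u^j|\prec1$. The derivative of $\operatorname{diag}\phi'(u^j)$ thus has Frobenius norm $\prec1$, and so do $\partial h^j$, $\partial J^{jl}$ and $\partial N^{lk}$.

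Next,
$$\partial\delta^j=g^j\phi''(u^j)\,\partial u^j+\phi'(u^j)\,\partial g^j,\qquad\partial g^j=(W^{j+1})^\top\partial\delta^{j+1},\qquad\partial\delta^L=0 .$$
Hence $|\partial\delta^j|,|\partial g^j|\prec M^{-1/2}$.

Finally, $\operatorname{diag}(g^j\phi''(u^j))$ has operator norm $\prec M^{-1/2}$, and its derivative has Frobenius norm $\prec M^{-1/2}$. This gives $|\partial H^{lk}|\prec M^{-1/2}$.

We have shown that $|\partial y|\prec M^{-1/2}$ for every normalized factor. It remains to apply the Gaussian Poincaré inequality $\mathrm E_x|G-\mathrm E_xG|^p\le c_p\mathrm E_x|\nabla G|^p$ to $G(x)=y(x)\cdot\hat y(x')$. ∎

Split each of $H,\delta,N$ in (A.3) into its mean and its fluctuation. Every resulting term contains three normalized factors, and its factors $\hat h$ are already centered. Grouping the terms by the number of centered factors gives
$$\Xi=\zeta+Q_2+Q_1,$$
where the terms of $\zeta$, $Q_2$ and $Q_1$ have three, two and one centered factors. The terms of $Q_1$ have the form $(\bar\delta^l)^\top X^l\bar N^{lk}Y^k\hat h^{k-1}$, possibly with $X$ and $Y$ exchanged. By Lemma A2,
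$$\mathrm E\|\Pi^\perp Q_1\|^2\to0.\tag{A.13}$$

For two terms $U,U'$, define the kernel $k_{UU'}(x,x')=\mathrm E_{X,Y}U(x)U'(x')$. Since $X$ and $Y$ are independent, $k_{UU}(x,x')$ is a constant times the product of the three inner products between the normalized factors at $x$ and at $x'$. If $U$ has $j$ centered factors, Lemma A3 gives $k_{UU}(x,x')\prec M^{-j/2}$.

Let tildes indicate independent copies of the directions. By the Cauchy–Schwarz inequality,
$$\mathrm E_{x,x'}k_{UU'}^2=\mathrm E_{X,Y,\tilde X,\tilde Y}\big[\mathrm E_x(U\tilde U)\,\mathrm E_x(U'\tilde U')\big]\le\big(\mathrm E_{x,x'}k_{UU}^2\big)^{1/2}\big(\mathrm E_{x,x'}k_{U'U'}^2\big)^{1/2}.$$
Summing over the terms, we obtain, for $U\in\{\zeta,Q_2\}$,
$$\mathrm E\,k_{\zeta U}(x,x')^2=O(M^{-5/2+\varepsilon})=o(1/P).\tag{A.14}$$

The quantity $\mathrm E_{X,Y}\langle\Pi\zeta,U\rangle$ is the Hilbert–Schmidt inner product of $\Pi$ with the operator of kernel $k_{\zeta U}$. We have $\|\Pi\|_{\rm HS}\le\sqrt P$. For $T=\infty$, the quantity is therefore $o(1)$ by (A.14).

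For finite $T$, the operator has the matrix $k_{\zeta U}(x(s),x(t))/T$. Its off-diagonal part contributes $o(1)$, again by (A.14). Its diagonal contributes
$$\frac1T\sum_t\Pi_{tt}\,k_{\zeta U}(x(t),x(t)),\qquad 0\le\Pi_{tt}\le1,\qquad\sum_t\Pi_{tt}=\gamma T .$$
By Lemma A1(iii) and Section A.2, $k_{\zeta U}(x,x)$ tends in $L^2$ to $v_LZ_L$ for $U=\zeta$ and to $0$ for $U=Q_2$. Thus, for all $T$ under consideration,
$$\mathrm E_{X,Y}\|\Pi^\perp\zeta\|^2=(1-\gamma)v_LZ_L+o(1),\qquad\mathrm E_{X,Y}\langle\Pi^\perp\zeta,Q_2\rangle=o(1).$$
Combining these with (A.13), we conclude that
$$\mathrm E_{X,Y}\|\Pi^\perp\Xi\|^2=(1-\gamma)v_LZ_L+\mathrm E_{X,Y}\|\Pi^\perp Q_2\|^2+o(1).\tag{A.15}$$

### A.6 Completion of Theorem 1

The lower bound on $K_*$ follows from (A.4) and (A.6). For the upper bound, (A.12) and (A.15) give
$$K_*\le\frac{R_L-Z_L+\gamma Z_L}{v_LA_L^2}+o(1).$$
Since $Z_L\le S_L$ and $R_L\ge0$, it remains to prove that $Z_L-R_L=D_L>0$.

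Solving (A.10) and the recurrence for $C_l$ gives
$$\Omega_n=\sum_{j<n}\mu_{j+1,n}s_jA_j^2+\sum_{j\le n}\mu_{j,n}\lambda_j(2A_j-\lambda_j),\qquad C_n=\sum_{j\le n}\mu_{j,n}\lambda_j(2B_j-\lambda_j).$$
Comparing these with (A.5), we find $Z_1=0$ and
$$Z_{l+1}=p_lZ_l+(m_l-p_l)(\Omega_l-C_l)+s_lA_l^2-r_lB_l^2 .$$
When we subtract (A.11), the terms $\Omega_l$ and $s_lA_l^2$ cancel. What remains is the recurrence (3) for $D_l$. Hence $Z_l-R_l=D_l$.

Because $p_l<1<m_l$, induction in (3) gives $0\le B_l\le A_l$ and $C_l\le A_l^2$. By (A.1),
$$D_{l+1}-p_lD_l\ \ge\ A_l^2(1-p_l)(k_l^2-k_l-2)=A_l^2(1-p_l)(k_l-2)(k_l+1).$$
The right side is nonnegative for every $l$. It is positive for $l=L-1$, because $A_{L-1}>0$. Therefore $D_L>0$. ∎

### A.7 Theorem 3 and Corollaries 5 and 6

**Theorem 3.** Unrolling (A.7) gives
$$\omega^L=\partial_Vf-\sum_{l<L}v_lA_l\;g^l\cdot\phi''(u^l).$$
For $\phi=\mathrm{erf}$ we have $\phi''(u)=-2u\phi'(u)$, so $g^l\cdot\phi''(u^l)=-2\,\delta^l\cdot u^l$. The function $\delta^l\cdot u^l$ is the derivative of $f$ under a common rescaling of $W^l$ and $b^l$. Thus $\omega^L$ is tangent, and $\|\Pi^\perp\Delta\|=o(1)$ by (A.8). The first claim follows from (A.15) and $Z_L\ge D_L$.

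If only one $\lambda_l$ is positive, the second sum in (A.3) vanishes. In case (b), $H^{ll}$ is an odd function of $x$, so $\bar H^{ll}=0$. Hence $\Xi=\zeta$, $Q_2=0$ and $Z_L=S_L$. The second claim now follows from (A.15). ∎

**Corollary 5.** The function $\partial_s\partial_tf$ differs from $\Xi$ by a tangent vector, so its norm is at least $\|\Pi^\perp\Xi\|$. By Section A.3 and (A.15),
$$\|\Pi^\perp\Xi\|^2\ge v_LD_L-o(1)=\kappa_-(v_LA_L)^2-o(1).$$
Now use (A.2). ∎

**Corollary 6.** The argument for (A.1), applied to the limiting variances, gives $p<1<m$. Hence $B_l$ is bounded, $A_l\to\infty$, $A_{l+1}/A_l\to m$ and $C_l=O(A_l)$. Dividing (3) by $A_{l+1}^2$ gives affine recurrences for $D_l/A_l^2$ and $S_l/A_l^2$. Their coefficients converge, with limiting slopes $p/m^2<1$ and $1/m<1$. Therefore
$$\frac{D_l}{A_l^2}\to\frac{(m-p)^2}{(1-p)(m^2-p)},\qquad\frac{S_l}{A_l^2}\to\frac{s}{m^2-m}.$$
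Finally, $(m-p)^2=(1-p)(m^2-p)+p(m-1)^2$. ∎

### A.8 Theorem 4

Let $w_i$ be the rows of $W^1$, and put $u_i=w_i\cdot x$ and $y_i=\phi''(u_i)$. We work on the event that $\|W^1\|_{\rm op}$ is at most a suitable constant, that $\big||w_i|-\sigma_w\big|\le M^{-2/5}$ for all $i$, and that $|w_i\cdot w_j|\le M^{-2/5}$ for all $i\ne j$. This event has probability tending to one. It is independent of $a$ and invariant under permutations of the units.

The constant function is orthogonal to all other parameter derivatives, which are odd, and it contributes no curvature. The remaining tangent vectors are
$$\sum_i\big[\tau_i\phi(u_i)+\phi'(u_i)\,c_i\cdot x\big],\qquad\tau_i\in\mathbb R,\quad c_i\in\mathbb R^{M_0}.\tag{A.16}$$
Here $c_i/a_i$ is the perturbation of $w_i$. Neither $\Pi$ nor the Gram matrix $\mathcal G$ of the coordinates $(\tau_i,c_i)_i$ depends on $a$.

**(i) The matrix $\mathcal G$ is bounded below.** No nontrivial linear combination of $\phi(\sigma_wz)$ and $z\phi'(\sigma_wz)$ is a polynomial. Otherwise, a comparison of Taylor coefficients would show that $\phi$ is a polynomial. We can therefore choose two degrees $k,k'\ge5$ in which the Hermite coefficients of these two functions form an invertible matrix.

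Let $[\,\cdot\,]_k$ denote a Hermite coefficient in the variable $z=u_i/|w_i|$, and split $c_i$ into its components parallel and orthogonal to $w_i$. The degree-$k$ part of the $i$-th summand of (A.16) has squared norm
$$\big(\tau_i[\phi]_k+c_i^{\parallel}[z\phi']_k\big)^2+\frac{k[\phi]_k^2}{|w_i|^2}\,|c_i^\perp|^2 .$$
The sum over our two degrees is at least a constant times $\tau_i^2+|c_i|^2$, uniformly in $i$.

This degree-$k$ part corresponds to a tensor $\operatorname{sym}(w_i^{\otimes(k-1)}\otimes e_i)$ with $|e_i|=O(|\tau_i|+|c_i|)$. For $i\ne j$, the inner product of two such tensors is
$$O(|w_i\cdot w_j|^{3})\,|e_i||e_j|=O(M^{-6/5})\,|e_i||e_j| .$$
The same holds in degree $k'$. The cross terms thus have operator norm $O(M^{-1/5})$. All other degrees contribute a nonnegative form, so $\|\mathcal G^{-1}\|_{\rm op}=O(1)$.

**(ii) A quadratic form in $1/a_i$.** Take two independent standard Gaussian vectors of the tangent space, with coordinates $(\tau_i,c_i)$ and $(\tau_i',c_i')$. Write $\mathrm E_c$ for the expectation over them. Their covariance is $\mathcal G^{-1}$.

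Put $\Sigma_{ij}=\mathrm E_c\,c_ic_j^\top$ and $t_i=\operatorname{tr}\Sigma_{ii}$. By (i), $\|\Sigma_{ij}\|_{\rm op}=O(1)$. A diagonal block of $\mathcal G^{-1}$ dominates the inverse of the corresponding block of $\mathcal G$, so $\Sigma_{ii}\succeq\|\phi'\|_\infty^{-2}I$. Thus $t_i$ is of exact order $M$.

Let $U_i=y_i\,(c_i\cdot x)(c_i'\cdot x)$. The second derivatives involving $a_i$ are tangent, so the Gauss equation gives
$$\mathrm{Scal}=\sum_{i,j}\frac{G_{ij}}{a_ia_j},$$
$$G_{ij}=\big\langle\Pi^\perp(y_i\,x^\top\Sigma_{ii}x),\,\Pi^\perp(y_j\,x^\top\Sigma_{jj}x)\big\rangle-\mathrm E_c\langle\Pi^\perp U_i,\Pi^\perp U_j\rangle .$$
The matrix $G$ does not depend on $a$, and its entries are $O(M^2)$. We have $x^\top\Sigma_{ij}x=\operatorname{tr}\Sigma_{ij}+O(\sqrt M)$ in every $L^p$, and $y_i$ is bounded. Hence
$$G_{ij}=t_it_j\langle\Pi^\perp y_i,\Pi^\perp y_j\rangle-(\operatorname{tr}\Sigma_{ij})^2\langle y_i,y_j\rangle+\mathrm E_c\langle\Pi U_i,\Pi U_j\rangle+O(M^{3/2}).\tag{A.17}$$

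**(iii) The entries of $G$.** The vector $y=(y_i)_i$ is centered by oddness, is $O(1)$-Lipschitz in $x$, and has norm $O(\sqrt M)$. The kernel $(y(x)\cdot y(x'))(x\cdot x')^2$ therefore has Hilbert–Schmidt norm $O(M^{3/2})$. Since $\|\Sigma_{ii}\|_{\rm op}=O(1)$, a constant multiple of its operator dominates $\sum_i\mathrm E_c\,U_i\otimes U_i$. Using $\|\Pi\|_{\rm HS}=O(M)$, we get
$$\sum_i\mathrm E_c\|\Pi U_i\|^2=O(M^{5/2}).$$

By the Poincaré inequality, the Gram matrix of the $y_i$ has bounded operator norm, and hence so does that of the $\Pi^\perp y_i$. The entries of both matrices have mean square $O(1/M)$. It follows from (A.17) that
$$\frac1{M_1}\sum_i\big|G_{ii}+t_i^2\|\Pi y_i\|^2\big|=o(M^2),\qquad\frac1{M_1^2}\sum_{i\ne j}G_{ij}^2=o(M^4),\tag{A.18}$$
uniformly on our event.

Let $\varphi(z)=\phi(|w_i|z)$ have Hermite coefficients $\varphi_k$, which vanish for even $k$. The functions $\varphi$ and $z\varphi'$ are tangent, and
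$$\|\varphi''-z\varphi'+\varphi\|^2=\sum_k(k-1)^2\varphi_k^2=\|\varphi''\|^2-\sum_k(k-1)\varphi_k^2 .$$
Therefore $\|\Pi y_i\|^2\ge|w_i|^{-4}\sum_k(k-1)\varphi_k^2$. This is bounded below by a positive constant, since $\phi$ is not linear. So $t_i^2\|\Pi y_i\|^2$ is of exact order $M^2$, uniformly in $i$.

**(iv) Averaging over the output weights.** Condition on the values $|a_i|$. The units of $W^1$ are exchangeable and independent of $a$. The first bound in (A.18) thus gives
$$\sum_i\frac{G_{ii}}{a_i^2}=-\sum_i\frac{t_i^2\|\Pi y_i\|^2}{a_i^2}+o(1)\,M^2\sum_ia_i^{-2}.$$
The signs of the $a_i$ are independent and symmetric. By the second bound in (A.18), the off-diagonal sum has, on our event, conditional second moment $o(M^4)\big(\sum_ia_i^{-2}\big)^2$. It is therefore negligible, and the theorem follows from (iii). ∎

## B Analytical recurrence relations

For $\phi=\mathrm{erf}$, all coefficients in (3) are elementary. With $\Gamma=(1+2a)^2-4b^2$,
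$$I_\phi[a,b]=\frac2\pi\arcsin\frac{2b}{1+2a},\qquad I_{\phi'}[a,b]=\frac4{\pi\sqrt\Gamma},\qquad I_{\phi''}[a,b]=\frac{16b}{\pi\Gamma^{3/2}} .$$
The first two formulas appear in equivalent form in [1], and the third is the derivative of the second in $b$.

Take case (b) with $L=2$ and $(\lambda_1,\lambda_2)=(1,0)$. Then $A_2=m_1$, $S_2=s_1$ and $q^1=v_1=\sigma_w^2$. Hence
$$\kappa_+=\frac{I_{\phi''}[q^1,q^1]}{\sigma_w^2\,I_{\phi'}[q^1,q^1]^2}=\frac{\pi}{\sqrt{1+4\sigma_w^2}},$$
which gives the value quoted after Theorem 3.
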